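\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsfonts,amsmath,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{microtype,xspace}

\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\maxsat}{\textup{Max-SAT}\xspace}
\renewcommand{\epsilon}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}

\begin{document}
\title{Finding Near-Optimal Max-SAT Assignments in Data Streams\\ with $\tO(n/\epsilon^2)$ Space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the space needed to find a near-optimal assignment for maximum satisfiability (\maxsat) in one pass over a stream of clauses on $n$ variables. The clauses may have any size. Vu (COCOON 2022) obtained a $1-\epsilon$ approximation with $\tO(n/\epsilon^3)$ bits in insertion-only streams, and with $\tO(n/\epsilon^4)$ bits in dynamic streams without duplicate clauses.

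For inputs with at most $M$ clauses, where $n\le M\le 3^n$, we give randomized algorithms that find such an assignment with high probability using:
\begin{itemize}
\item $O(\epsilon^{-2}n\log n)$ bits in insertion-only streams;
\item $O(\epsilon^{-2}n\log(n/\epsilon)\log M)$ bits in dynamic streams without duplicates.
\end{itemize}
As in the earlier work, post-processing takes exponential time. Any polynomial-time $\alpha$ approximation for weighted \maxsat can be used instead, and gives an $\alpha-\epsilon$ approximation.

When $1/\poly(n)\le\epsilon\le 2^{-14}$ and $n^2/\epsilon^2\le M\le\poly(n)$, we prove matching lower bounds for single-pass algorithms that output an assignment. In this range the two models have space complexity $\Theta(\epsilon^{-2}n\log n)$ and $\Theta(\epsilon^{-2}n\log^2 n)$ respectively. The first lower bound extends one of Liu, Nguyen, Singer and Woodruff (ICALP 2026) to smaller $\epsilon$.

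Finally, for insertion-only streams we give a deterministic $1-\epsilon$ approximation that uses $\tO(n/\epsilon^2)$ bits and exponential time.
\end{abstract}

\newpage

\section{Introduction}

\paragraph{Problem overview.} An instance of \maxsat consists of $m$ clauses over Boolean variables $x_1,\ldots,x_n$. Each clause is a disjunction of literals, and $\opt$ is the largest number of clauses that one assignment satisfies. An $\alpha$ approximation is an assignment that satisfies at least $\alpha\opt$ clauses. In the weighted version, clauses carry nonnegative weights and we maximize the satisfied weight. Semidefinite programming achieves ratios above $3/4$ for this version in polynomial time \cite{GW95,ABZ05}, and a recent preprint gives the ratio $5/6$ \cite{FiveSixths}.

\paragraph{The data stream model.} The algorithm reads the input once, in an arbitrary order that is fixed in advance. An \emph{insertion-only} stream is a list of clauses. A \emph{dynamic} stream may also delete clauses that it inserted earlier, and the instance consists of those that remain. Space is the number of bits kept during the pass, including any stored random seeds. After the pass, the algorithm must output an assignment.

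\paragraph{Motivation and past work.} A uniform sample of $O(n/\epsilon^2)$ clauses preserves the value of every assignment up to $\pm\epsilon m$. For clauses of constant size, this gives a $1-\epsilon$ approximation in $O(\epsilon^{-2}n\log n)$ bits. In general, however, a single clause can take $\Omega(n)$ bits. Sparsifiers for formulas and hypergraphs \cite{KK15,FK17,CKN20} face the same difficulty, since they bound the number of clauses kept and each clause must still be written down.

The closest earlier work is by Vu \cite{Vu22}, who discards all clauses above a size of order $\epsilon^{-1}\log m$ and samples the others uniformly. Flipping each variable of the resulting solution with probability $\epsilon$ then satisfies the discarded clauses. Theorem~1 of \cite{Vu22} gives a $1-\epsilon$ approximation in $\tO(n/\epsilon^3)$ bits for insertion-only streams and in $\tO(n/\epsilon^4)$ bits for dynamic streams.\footnote{The notation $\tO$ suppresses factors polylogarithmic in $n$, $1/\epsilon$ and the bound on the number of clauses.} The dynamic bound becomes $\tO(n/\epsilon^5)$ if updates must take polylogarithmic time. The same theorem gives a $3/4-\epsilon$ approximation in $\tO(n/\epsilon)$ bits with polynomial post-processing, and Vu remarks that the method also accommodates the semidefinite algorithm of \cite{GW95}. We know of no later improvement to the bounds for a $1-\epsilon$ approximation.

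Liu, Nguyen, Singer and Woodruff \cite{LNSW26} proved that finding a $1-\epsilon$ approximate maximum cut in an insertion-only stream takes $\Omega(\epsilon^{-2}n\log(\epsilon^2n))$ bits, for small $\epsilon=\omega(1/\sqrt n)$. Their bound transfers to \maxsat when each edge is replaced by two clauses. A separate line of work estimates only the value $\opt$, within a constant factor and in $o(n)$ space; see \cite{CGV20} and the recent papers \cite{ABF26,STV26,WY26,LL27}. These results leave open whether long clauses make it more expensive to find a near-optimal assignment.

\paragraph{Main results.} We show that the $O(\epsilon^{-2}n\log n)$ bound for clauses of constant size holds for clauses of every size.

Our algorithm samples a clause $C$ with probability proportional to $1/|C|$, so all clauses cost about the same expected space. This raises the variance. For a given assignment, the variance is now governed by the total \emph{size} of the clauses that it violates. The key observation is that this total is at most $m$ at every local optimum, so the sample is accurate where it needs to be. We also give $C$ the discounted weight $(1-\epsilon)^{|C|}$. The discount limits the influence of any one sampled clause, and the random flips of \cite{Vu22} pay for it at the end.

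Throughout, $M$ is a known upper bound on $m$ with $n\le M\le 3^n$, and $0<\epsilon\le1/2$.

\begin{theorem}\label{thm:main}
Let $\mathcal A$ be an offline algorithm that finds an $\alpha$ approximation to weighted \maxsat w.h.p. There are randomized single-pass algorithms for \maxsat that w.h.p.\ output an $\alpha-\epsilon$ approximation, together with its value up to $\pm\epsilon\opt$, with the following costs.
\begin{enumerate}
\item For insertion-only streams, the space is $O(\epsilon^{-2}n\log n)$. The expected amortized update time is $O(1)$ per literal.
\item For dynamic streams without duplicates, the space is $O(\epsilon^{-2}n\log(n/\epsilon)\log M)$. The amortized update time is $\polylog(M/\epsilon)$ per literal.
\end{enumerate}
Post-processing takes $\poly(n/\epsilon)$ time plus one call to $\mathcal A$. In particular, taking $\mathcal A$ to be exhaustive search gives a $1-\epsilon$ approximation.
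\end{theorem}

Compared with \cite{Vu22}, this saves a factor $1/\epsilon$ for insertions, a factor $1/\epsilon^2$ with deletions, and a factor $1/\epsilon^3$ with deletions and fast updates. With a small constant $\epsilon$, it also gives ratios above $3/4$ in polynomial time, using $O(n\log n)$ and $O(n\log n\log M)$ bits in the two models. Our second result shows that, for polynomial parameters, only the constant factors in Theorem~\ref{thm:main} can be improved when $\alpha=1$.

\begin{theorem}\label{thm:lb}
Fix a constant $A\ge1$, let $n$ be sufficiently large, and let $n^{-A}\le\epsilon\le2^{-14}$. A single-pass algorithm that outputs a $1-\epsilon$ approximate assignment for \maxsat with probability at least $2/3$ needs
\begin{enumerate}
\item $\Omega(\epsilon^{-2}n\log n)$ bits for insertion-only streams, and
\item $\Omega(\epsilon^{-2}n\log^2 n)$ bits for dynamic streams.
\end{enumerate}
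Both bounds hold for streams without duplicates that have at most $n^2/\epsilon^2$ updates and clauses of size $O(1)$. The hidden constants depend only on $A$.
\end{theorem}

For sufficiently small $\epsilon\ge n^{-1/2+\Omega(1)}$, the first bound already follows from \cite{LNSW26}. What is new is its extension to every inverse polynomial $\epsilon$, and the additional logarithm for dynamic streams.

\paragraph{No-duplicate assumption.} For dynamic streams we keep the assumption of \cite{Vu22} that a clause is never present twice. Our insertion-only algorithms do not need it. They treat repeated copies as separate clauses.

\paragraph{Other results.} If running time is not a concern, randomness can be removed from the insertion-only algorithm at a polylogarithmic cost in space.

\begin{theorem}\label{thm:det}
For insertion-only streams, there is a deterministic single-pass algorithm that outputs a $1-\epsilon$ approximation to \maxsat using $O(\epsilon^{-2}n\log n\log^3M\log^2(1/\epsilon))$ bits. Its update and post-processing times are exponential in $\poly(n/\epsilon)$.
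\end{theorem}

\paragraph{Notation and preliminaries.} We assume $n\ge2$ and $m\ge1$. A clause is a nonempty set of literals on distinct variables, and $|C|$ is its size. A uniformly random assignment shows that $\opt\ge m/2$. Logarithms are in base 2. ``W.h.p.'' means with probability $1-O(n^{-c})$ for any desired constant $c$, and $K$ denotes a sufficiently large constant.

Let $u(x)$ be the number of input clauses that the assignment $x$ violates. For nonnegative clause weights $a=(a_C)$, define
\[
\|a\|=\sum_C a_C,\qquad U_a(x)=\sum_{C\text{ violated by }x}a_C,\qquad \Lambda_a(x)=\sum_{C\text{ violated by }x}a_C|C|.
\]

\paragraph{Tail bound.} We need a standard form of Bernstein's inequality with limited independence (see \cite{SSS95} for bounds of this type).

\begin{lemma}\label{lem:tail}
Let $r\ge2$ be even. Let $Y$ be a sum of $r$-wise independent random variables $Y_i$ with $\E Y_i=0$, $|Y_i|\le b$ and $\sum_i\E Y_i^2\le V$. Then $|Y|\le3\max\{rb,\sqrt{rV}\}$ with probability at least $1-2\cdot3^{-r}$.
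\end{lemma}

\paragraph{Organization.} Section~\ref{sec:alg} proves Theorem~\ref{thm:main}, Section~\ref{sec:det} proves Theorem~\ref{thm:det}, and Section~\ref{sec:lb} proves Theorem~\ref{thm:lb}. The appendix contains a proof of Lemma~\ref{lem:tail}.

\section{Streaming Algorithms for \maxsat}\label{sec:alg}

We assume that $1/\epsilon$ is a power of two and aim for additive error $O(\epsilon m)$; we rescale $\epsilon$ at the end. Our starting point is the averaging argument familiar from local search for \maxsat (see, e.g., \cite{HJ90}). We will use it to bound a variance.

\begin{lemma}\label{lem:local}
Let $a$ be nonnegative clause weights. If no single flip of $x$ decreases $U_a$ by more than $\Delta$, then $\Lambda_a(x)\le\|a\|+n\Delta$. In particular, every minimizer $x$ of $U_a$ has $\Lambda_a(x)\le\|a\|$.
\end{lemma}
\begin{proof}
A violated clause $C$ becomes satisfied under exactly $|C|$ of the $n$ flips. A satisfied clause becomes violated under at most one. The $n$ decreases therefore sum to at least $\Lambda_a(x)-\|a\|$.
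\end{proof}

Let $s$ be the smallest power of two that is at least $200n/\epsilon^2$, and set
\[
\beta=\sqrt n/\epsilon,\qquad r_0=2\lceil\sqrt n\rceil.
\]
Note that $r_0\le2n$ and $r_0\beta\le4n/\epsilon\le\epsilon s/50$. A clause is \emph{large} if its size exceeds $\beta$, and \emph{small} otherwise. Let $S$ be the collection of small input clauses. Define
\[
p_{C,j}=\min\bigl\{1,\ s\,2^{-j-\lfloor\log|C|\rfloor}\bigr\},\qquad p_C=p_{C,\lfloor\log m\rfloor}.
\]
Thus $\min\{1,s/(m|C|)\}\le p_C\le4s/(m|C|)$. A \emph{sample} is a random collection $W\subseteq S$ that contains each $C\in S$ with probability $p_C$, where these events are $2n$-wise independent.

\begin{lemma}\label{lem:size}
With probability at least $1-2\cdot9^{-\sqrt n}$, the clauses of a sample have total size at most $5s$.
\end{lemma}
\begin{proof}
The total size has mean $\sum_{C\in S}|C|p_C\le4s$. Its terms lie in $[0,\beta]$, and their variances sum to at most $4s\beta$. Apply Lemma~\ref{lem:tail} with $r=r_0$. Since $r_0\beta\le s/100$, the deviation is at most $3\max\{s/100,s/5\}<s$.
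\end{proof}

Let $Z_C=1/p_C$ if $C\in W$ and $Z_C=0$ otherwise. Then $\E Z_C=1$. Both $|Z_C-1|$ and the variance of $Z_C$ are at most $m|C|/s$: they vanish if $p_C=1$, and are at most $1/p_C$ otherwise. By Lemma~\ref{lem:tail}, for fixed coefficients $c_C\ge0$ and even $r\le2n$, with probability at least $1-2\cdot3^{-r}$,
\begin{equation}\label{eq:dev}
\Bigl|\sum_{C\in S}c_C(Z_C-1)\Bigr|\le3\max\Biggl\{\frac{rm}{s}\max_{C\in S}c_C|C|,\ \sqrt{\frac{rm}{s}\sum_{C\in S}c_C^2|C|}\Biggr\}.
\end{equation}

For $C\in S$, define the discounted weight and its estimate by
\[
w_C=(1-\epsilon)^{|C|},\qquad \hat w_C=w_CZ_C.
\]
Both weights are zero on large clauses. The next lemma says that the sample evaluates $x$ accurately whenever $\Lambda_w(x)=O(m)$, and that the sample itself can certify this condition.

\begin{lemma}\label{lem:sampling}
With probability $1-e^{-\Omega(n)}$, the following hold for all assignments $x$:
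\begin{enumerate}
\item[(a)] $\|\hat w\|\le(1+\epsilon)m$;
\item[(b)] $|U_{\hat w}(x)-U_w(x)|\le\epsilon\,(m+\Lambda_w(x))$;
\item[(c)] $\Lambda_w(x)\le2\Lambda_{\hat w}(x)+m$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $C\in S$ we have $1/w_C\ge e^{\epsilon|C|}$. Since $e^t\ge\max\{1+t,t^2\}$ for $t\ge0$,
\[
w_C|C|\le1/\epsilon,\qquad w_C|C|^2\le1/\epsilon^2,\qquad 1-w_C\ge\epsilon|C|w_C.
\]
We apply \eqref{eq:dev} with $r=2n$, so that $rm/s\le\epsilon^2m/100$.

For (a), take $c_C=w_C$ and let $T=\sum_{C\in S}w_C|C|$. Then $\sum_C c_C^2|C|\le T$, and so
\[
\|\hat w\|-\|w\|\le3\max\bigl\{\epsilon m/100,\ \epsilon\sqrt{mT}/10\bigr\}\le\epsilon(m+T).
\]
Summing $1-w_C\ge\epsilon|C|w_C$ over $S$ gives $\|w\|\le m-\epsilon T$, and (a) follows.

For (b), fix $x$. Take $c_C=w_C$ if $x$ violates $C$, and $c_C=0$ otherwise. Then $c_C|C|\le1/\epsilon$ and $\sum_Cc_C^2|C|\le\Lambda_w(x)$. The deviation is at most
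\[
3\max\bigl\{\epsilon m/100,\ \epsilon\sqrt{m\Lambda_w(x)}/10\bigr\}\le\epsilon\,(m+\Lambda_w(x)).
\]

For (c), take $c_C=w_C|C|$ if $x$ violates $C$, and $c_C=0$ otherwise. Now $c_C|C|\le1/\epsilon^2$ and $\sum_Cc_C^2|C|\le\Lambda_w(x)/\epsilon^2$. Hence
\[
\Lambda_w(x)-\Lambda_{\hat w}(x)\le3\max\bigl\{m/100,\ \sqrt{m\Lambda_w(x)}/10\bigr\}\le(m+\Lambda_w(x))/2,
\]
which rearranges to (c). We have used \eqref{eq:dev} at most $2^{n+1}+1$ times, and each use fails with probability at most $2\cdot9^{-n}$.
\end{proof}

Algorithm~\ref{alg:meta} uses two samples. The first determines an assignment $x$, and the second selects a good perturbation of $x$. We analyze these two steps and then explain how to collect the samples from a stream.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{A meta algorithm based on two samples}\label{alg:meta}
Count the clauses and collect two independent samples $W$ and $W'$.\;
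Run $\mathcal A$ on $W$ with the weights $\hat w_C=(1-\epsilon)^{|C|}/p_C$ to obtain $x$.\;
While some single flip of $x$ decreases $U_{\hat w}$ by more than $\|\hat w\|/n$, perform it.\;
Run Algorithm~\ref{alg:perturb} on $x$ and $W'$ to obtain $y$.\;
Output the assignment $y$ and the estimate $m-U_{\hat w}(x)$.\;
\end{algorithm}

\paragraph{Post-processing step 1: Solving the discounted instance.} The loop in line 3 performs at most $n$ flips, because $0\le U_{\hat w}\le\|\hat w\|$.

\begin{lemma}\label{lem:step1}
W.h.p., the assignment $x$ after line 3 satisfies
\[
U_{\hat w}(x)\le m-\alpha\opt+2\epsilon m,\qquad \Lambda_w(x)\le7m,\qquad |U_w(x)-U_{\hat w}(x)|\le8\epsilon m.
\]
\end{lemma}
\begin{proof}
Suppose that $\mathcal A$ succeeds and that the conclusions of Lemma~\ref{lem:sampling} hold. Let $x^\circ$ minimize $U_w$. Since $U_w\le u$, we have $U_w(x^\circ)\le m-\opt$. Lemma~\ref{lem:local} gives $\Lambda_w(x^\circ)\le m$, so (b) gives $U_{\hat w}(x^\circ)\le m-\opt+2\epsilon m$. By (a), the assignment returned by $\mathcal A$ satisfies
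\[
U_{\hat w}(x)\le(1-\alpha)\|\hat w\|+\alpha U_{\hat w}(x^\circ)\le m-\alpha\opt+2\epsilon m.
\]
Line 3 preserves this inequality. When the loop ends, Lemma~\ref{lem:local} gives $\Lambda_{\hat w}(x)\le2\|\hat w\|\le3m$. Then (c) gives $\Lambda_w(x)\le7m$, and (b) gives the last claim.
\end{proof}

\paragraph{Post-processing step 2: Paying for the discount.} Following \cite{Vu22}, we flip each variable independently with probability $\epsilon$. A small clause $C$ that $x$ violates stays violated with probability exactly $w_C$.

Let $P\subseteq S$ be the collection of clauses of size at most $1/\epsilon$ that $x$ violates. We regard $P$ as a prediction of the clauses that will be violated after the flips. For an assignment $y$, the errors of this prediction are
\[
D(y)=\{C\in P: y\text{ satisfies }C\}\cup\{C\in S\setminus P: y\text{ violates }C\}.
\]
Membership of a sampled clause in $D(y)$ can be checked from $x$ and $y$. We will only need to estimate $|D(y)|$ within a constant factor plus $O(\epsilon m)$, and a sample does this without any discount.

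\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Selecting a perturbation of $x$}\label{alg:perturb}
Generate independent assignments $y^1,\ldots,y^n$, each by flipping every variable of $x$ independently with probability $\epsilon$.\;
Return the $y^t$ that minimizes $\hat D(y^t)=\sum_{C\in W'\cap D(y^t)}1/p_C$.\;
\end{algorithm}

\begin{lemma}\label{lem:step2}
Fix $x$ with $\Lambda_w(x)\le7m$. With probability $1-e^{-\Omega(\sqrt n)}$, Algorithm~\ref{alg:perturb} returns an assignment $y$ with $|u(y)-U_w(x)|\le146\epsilon m$.
\end{lemma}
\begin{proof}
If $C\in P$, then $w_C\ge(1-\epsilon)^{1/\epsilon}\ge1/4$, so $1-w_C\le\epsilon|C|\le4\epsilon|C|w_C$. If $x$ violates $C\in S\setminus P$, then $w_C\le\epsilon|C|w_C$. Therefore
\begin{equation}\label{eq:predict}
\sum_{C\in S\text{ violated by }x}\bigl|\mathbf 1[C\in P]-w_C\bigr|\le4\epsilon\Lambda_w(x)\le28\epsilon m.
\end{equation}
In particular, $\bigl||P|-U_w(x)\bigr|\le28\epsilon m$.

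For a small clause violated by $x$, the probability of lying in $D(y^t)$ is its term in \eqref{eq:predict}. For a clause satisfied by $x$, this probability is at most $\epsilon$. Hence $\E|D(y^t)|\le29\epsilon m$. By Markov's inequality, with probability at least $1-2^{-n}$ some trial has $|D(y^t)|\le58\epsilon m$.

Now fix the trials, and apply \eqref{eq:dev} to $W'$ with $r=r_0$ and $c_C=\mathbf 1[C\in D(y^t)]$. Recall that $r_0\beta/s\le\epsilon/50$. With probability at least $1-2n\cdot9^{-\sqrt n}$, every trial satisfies
\[
\bigl|\hat D(y^t)-|D(y^t)|\bigr|\le3\max\Bigl\{\frac{\epsilon m}{50},\ \sqrt{\frac{\epsilon m|D(y^t)|}{50}}\Bigr\}\le\frac{\epsilon m+|D(y^t)|}{3}.
\]
For the selected assignment $y$, it follows that
\[
\tfrac23|D(y)|-\tfrac13\epsilon m\le\hat D(y)\le\tfrac43\cdot58\epsilon m+\tfrac13\epsilon m,
\]
and so $|D(y)|\le117\epsilon m$.

Large clauses can exist only if $\beta<n$, that is, if $\epsilon>1/\sqrt n$. In a given trial, each literal of a large clause is false with probability at most $1-\epsilon$, independently. The clause is therefore violated with probability at most $(1-\epsilon)^\beta\le e^{-\sqrt n}$. By Markov's inequality and a union bound, with probability at least $1-n^{3/2}e^{-\sqrt n}$ no trial violates more than $\epsilon m$ large clauses.

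On these events $\bigl|u(y)-|P|\bigr|\le118\epsilon m$. Combining this with the bound on $\bigl||P|-U_w(x)\bigr|$ proves the lemma.
\end{proof}

\paragraph{Handling deletions.} As in $L_0$ sampling \cite{JST11}, we combine subsampling with sparse recovery. We recover individual literals, each labeled with a short name for its clause. Clauses of all sizes can then share one recovery structure, and a clause costs space linear in its size.

\begin{lemma}\label{lem:dynamic}
In a dynamic stream without duplicates, a sample can be produced w.h.p.\ using $O(s\log s\log M)$ bits, with amortized time $\polylog(sM)$ per literal and decoding time $\poly(s)$.
\end{lemma}
\begin{proof}
\emph{Selecting clauses.} Let $q=\lceil K\log M\rceil$. Give each of the $2n$ literals an independent uniform element of $\mathbb F_{2^q}$, and let $g(C)$ be the sum of the elements given to the literals of $C$. Two distinct clauses collide with probability $2^{-q}$. So $g$ is injective on the final clauses w.h.p., and we fix such a $g$.

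Let $h$ be a uniformly random polynomial of degree less than $2n$ over $\mathbb F_{2^q}$, and read its values as integers in $[0,2^q)$. For $0\le j\le\lfloor\log M\rfloor$, a small clause $C$ is \emph{selected at level $j$} if $h(g(C))<p_{C,j}2^q$. This threshold is an integer, since $p_{C,j}$ is a power of two that is at least $1/(Mn)$. The values of $h$ at distinct points are $2n$-wise independent. Hence the final clauses selected at level $\lfloor\log m\rfloor$ form a sample $W$. A counter of $O(n)$ bits gives us $m$.

\emph{Recovering clauses.} Define a name $\nu(C)$ of $\lceil K\log s\rceil$ bits in the same way as $g(C)$, with fresh randomness. Identify the pairs (name, literal) with the integers $1,\ldots,R$, where $R=\poly(s)$, and fix a prime $Q\in(R,2R]$. Each level $j$ has an implicit vector $v_j\in\mathbb F_Q^R$. When a clause $C$ selected at level $j$ is inserted or deleted, we add $+1$ or $-1$, respectively, to coordinate $(\nu(C),\ell)$ for every literal $\ell\in C$. We store only the power sums
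\[
\sum_{z=1}^Rv_j(z)\,z^i \bmod Q,\qquad 0\le i<10s.
\]
Any $10s$ columns of this Vandermonde system are linearly independent. So the sums determine any vector with at most $5s$ nonzero entries, and syndrome decoding \cite{Massey69} finds it in $\poly(s)$ time.

By Lemma~\ref{lem:size}, w.h.p.\ $W$ has total size at most $5s$. In that case its clauses have distinct names w.h.p. The contributions of deleted clauses have canceled, so the support of $v_{\lfloor\log m\rfloor}$ is exactly $\{(\nu(C),\ell):C\in W,\ \ell\in C\}$. Grouping the support by name recovers $W$. The sums take $O(s\log s\log M)$ bits, and the seeds take $O(n\log M+n\log s)$ bits.

\emph{Update time.} We buffer updates until they contain at least $s$ literals or the stream ends. We then process the buffer with fast polynomial arithmetic \cite{GG13}. Multipoint evaluation, on $2n$ points at a time, computes all the values $h(g(C))$ in $s\polylog(sM)$ time. It uses $O(s+n\log n)$ elements of $\mathbb F_{2^q}$.

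At each level, the increments to the power sums are the first $10s$ coefficients of the series $\sum\pm1/(1-zX)$, which has one term for each coordinate update. Adding these fractions along a binary tree and then dividing takes $s\polylog(s)$ time and $O(s)$ elements of $\mathbb F_Q$. The buffer and all working memory fit in the stated space.
\end{proof}

\paragraph{Putting it all together.} It remains to combine the lemmas and to collect a sample from an insertion-only stream.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The sample $W'$ is independent of $x$. By Lemmas~\ref{lem:step1} and~\ref{lem:step2}, w.h.p.\ Algorithm~\ref{alg:meta} satisfies
\[
|u(y)-U_{\hat w}(x)|\le154\epsilon m\qquad\text{and}\qquad m-u(y)\ge\alpha\opt-156\epsilon m.
\]
Since $m\le2\opt$, replacing $\epsilon$ by a power of two in $(\epsilon/624,\epsilon/312]$ gives both guarantees. The weights $\hat w_C$ have polynomial bit length, so all post-processing other than $\mathcal A$ takes $\poly(n/\epsilon)$ time. Part 2 follows by running two independent copies of the procedure in Lemma~\ref{lem:dynamic}.

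For part 1, we maintain each sample under the following invariant: after $t$ clauses, every small clause seen so far is stored independently with probability $p_{C,\lfloor\log t\rfloor}$. When $t$ reaches $2^{j+1}$, we first keep each stored clause with probability $p_{C,j+1}/p_{C,j}\in\{1/2,1\}$, and then handle the new clause.

Between these thinning steps the stored collection only grows. So it suffices to apply Lemma~\ref{lem:size} to the whole stream and to the $O(n)$ prefixes of length $2^j-1$. W.h.p.\ the collection never has more than $5s$ literals, and we abort if it does. The space is $O(s\log n)$, including the counter for $t$.

Finally, we group the stored clauses by $\lfloor\log|C|\rfloor$ and scan a group only when its probability halves. Each scan discards a given clause with probability $1/2$, so every literal is handled $O(1)$ times in expectation.
\end{proof}

\section{A Deterministic Streaming Algorithm for \maxsat}\label{sec:det}

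We use the merge-and-reduce method for deterministic sampling \cite{BCEG07}. For each range of clause sizes, we maintain a relative approximation in the sense of \cite{HS11}. Lemma~\ref{lem:local} allows this approximation to be coarser for longer clauses.

\begin{proof}[Proof of Theorem~\ref{thm:det}]
Let $\beta'=\lceil\epsilon^{-1}\ln(1/\epsilon)\rceil$, and shorten every clause of size above $\beta'$ to its first $\beta'$ literals. Consider an optimal assignment for the original instance, and flip each variable with probability $\epsilon$. A satisfied clause that was not shortened becomes violated with probability at most $\epsilon$. A shortened clause is violated with probability at most $(1-\epsilon)^{\beta'}\le\epsilon$. So the new optimum is at least $(1-\epsilon)\opt$. Shortening does not increase the value of any assignment, and from now on we work with the shortened instance.

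For each power of two $\kappa\le\beta'$, class $\kappa$ consists of the $m_\kappa$ clauses with $\kappa\le|C|<2\kappa$. Set
\[
H=\lceil\log M\rceil,\qquad \delta_\kappa=\min\{\epsilon\kappa,1/2\},\qquad b_\kappa=\lceil36nH^2\kappa/\delta_\kappa^2\rceil.
\]
For weights $a$ on this class, let $\Phi_a(x)=U_a(x)+\|a\|/\kappa$.

\emph{Halving.} Take $2b_\kappa$ clauses of class $\kappa$ that have equal weight. We claim that one can keep half of them, with doubled weight, so that for every $x$ their value $\Phi(x)$ changes by a factor within $1\pm\delta_\kappa/(2H)$.

To see this, scale the weights to 1, pair up the clauses, and keep a random member of each pair. The total weight is unchanged. The change in $\Phi(x)$ is a sum of independent centered terms in $[-1,1]$, whose variances sum to at most $\Phi(x)$. Moreover $\Phi(x)\ge2b_\kappa/\kappa\ge72nH^2/\delta_\kappa^2$. By Lemma~\ref{lem:tail} with $r=2n$, the change has absolute value at most
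\[
3\max\bigl\{2n,\sqrt{2n\Phi(x)}\bigr\}\le\frac{\delta_\kappa}{2H}\Phi(x),
\]
except with probability $2\cdot9^{-n}$. A union bound over $x$ shows that a good choice exists. Exhaustive search finds one with $O(b_\kappa)$ additional bits.

\emph{The summary.} Each class has buffers $0,\ldots,H$, and clauses in buffer $j$ have weight $2^j$. New clauses enter buffer 0. When a buffer holds $2b_\kappa$ clauses, we halve it and move the result to the next buffer. Total weight is preserved, so buffer $H$ never fills.

For the analysis, perform all halvings of buffer 0 first, then those of buffer 1, and so on. The halvings in one round act on disjoint collections of clauses, and $\Phi$ is a sum of nonnegative contributions from clauses. Each of the $H$ rounds therefore changes the value of $\Phi(x)$ for the class by a factor within $1\pm\delta_\kappa/(2H)$. The total factor is within $1\pm\delta_\kappa$. If $U_\kappa$ and $\hat U_\kappa$ denote the violated weight of the class and of its summary, we obtain
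\begin{equation}\label{eq:class}
|\hat U_\kappa(x)-U_\kappa(x)|\le\delta_\kappa\bigl(U_\kappa(x)+m_\kappa/\kappa\bigr)\qquad\text{for all }x.
\end{equation}

\emph{The output.} Let $a$ be the weights of all stored clauses, so that $\|a\|=m$. Let $\Lambda(x)$ be the total size of the clauses of the instance that $x$ violates. Summing \eqref{eq:class} and using $\delta_\kappa\le\epsilon\kappa$ gives
\[
|U_a(x)-u(x)|\le\epsilon\,(\Lambda(x)+m).
\]
Using $\delta_\kappa\le1/2$ instead gives $U_\kappa\le2\hat U_\kappa+m_\kappa/\kappa$, and hence
\[
\Lambda(x)\le\sum_\kappa2\kappa U_\kappa(x)\le4\Lambda_a(x)+2m.
\]
We output a minimizer $x$ of $U_a$. Let $x^\star$ minimize $u$. By Lemma~\ref{lem:local}, $\Lambda(x^\star)\le m$ and $\Lambda_a(x)\le m$, so $\Lambda(x)\le6m$. Thus
\[
u(x)\le U_a(x)+7\epsilon m\le U_a(x^\star)+7\epsilon m\le u(x^\star)+9\epsilon m.
\]
Rescaling $\epsilon$ gives a $1-\epsilon$ approximation. Class $\kappa$ stores $O(Hb_\kappa\kappa)=O(nH^3(\epsilon^{-2}+\kappa^2))$ literals. The sum over all classes is $O(nH^3\epsilon^{-2}\log^2(1/\epsilon))$, and each literal takes $O(\log n)$ bits.
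\end{proof}

\section{Space Lower Bounds}\label{sec:lb}

We use a one-way communication argument. Alice runs the algorithm on the first part of the stream and sends its memory to Bob, who tries many different continuations.

From \cite{LNSW26} we take the idea that Bob fixes one group of variables to random values, so that every other variable should follow the sign of a sum of about $1/\epsilon^2$ terms. We use parities as these terms, which allows more than $n$ of them, and we decode through Fourier coefficients. To exploit deletions, we stack layers with geometrically increasing weights, as in reductions from augmented indexing \cite{DIPW10,JST11}.

\paragraph{Parameters and weights.} Let $k=2$ if $\epsilon\ge n^{-1/4}$, and let $k=\lceil2A\rceil+2$ otherwise. Set
\[
N=\Bigl\lfloor\frac{n}{2k+1}\Bigr\rfloor,\qquad \theta=3^{-k},\qquad B=\frac{16}{\theta}+1,\qquad d=\Bigl\lfloor\Bigl(\frac{\theta}{96\cdot4^k\epsilon}\Bigr)^2\Bigr\rfloor.
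\]
Under the assumptions of Theorem~\ref{thm:lb}, we have $1\le d\le N^{k-1}$ and $d=\Theta(\epsilon^{-2})$. The number of layers is $L=1$ for insertion-only streams and $L=\lfloor\log_BN\rfloor$ for dynamic streams. In both cases $\sum_{j=0}^{L-1}B^j\le N$. The variables are $x_{g,v}$, $y_v$ and $z_{g,v}$ for $g\in[k]$ and $v\in\mathbb Z_N$. We write their values as $\pm1$.

The $z$ variables let us simulate weights without duplicates. A \emph{tag} is a tuple $\tau\in\mathbb Z_N^k$. For a clause $C$ on the $x$ and $y$ variables, its copy with tag $\tau$ consists of the $2^k$ clauses
\[
C\lor\ell_1\lor\cdots\lor\ell_k,\qquad \ell_g\in\{z_{g,\tau_g},\overline{z_{g,\tau_g}}\}.
\]
An assignment violates exactly one of them if it violates $C$, and none otherwise. To give $C$ an integer weight $\omega\le N^k$, we insert its copies with $\omega$ different tags.

\paragraph{The hard streams.} Fix distinct tuples $t^1,\ldots,t^d\in\mathbb Z_N^{k-1}$. For $i\in[d]$ and $v,b\in\mathbb Z_N$, define the monomial
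\[
\chi_{i,v,b}(x)=x_{k,b}\prod_{g=1}^{k-1}x_{g,\,v+t^i_g}.
\]
For fixed $v$, different pairs $(i,b)$ give different monomials. These monomials are orthonormal under the uniform distribution on $x$.

Alice holds independent uniform permutations $\pi_{j,i}$ of $\mathbb Z_N$, for $0\le j<L$ and $i\in[d]$. Write $\pi_j=(\pi_{j,i})_{i\in[d]}$. Layer $j$ consists of the equations
\[
y_v=\chi_{i,v,\pi_{j,i}(v)}(x),\qquad i\in[d],\ v\in\mathbb Z_N.
\]
Every $x$ variable and every $y$ variable occurs in exactly $d$ equations of each layer. An equation is encoded by the $2^k$ clauses that exclude its falsifying assignments. Exactly one of these is violated when the equation fails, and none is violated otherwise. Alice inserts the clauses of layer $j$ with weight $B^j$, using fixed disjoint sets of tags for different layers.

For a layer $l$ and a vector $\sigma\in\{\pm1\}^{kN}$, Bob's continuation is as follows. He deletes all layers above $l$; there are none when $L=1$. He then inserts each of the $kN$ unit clauses ``$x_{g,v}=\sigma_{g,v}$'' with weight
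\[
\omega=d\sum_{j\le l}B^j\le dN\le N^k.
\]
The stream has no duplicates, and its clauses have size at most $2k+1$. It has at most $3\cdot4^kdN^2\le n^2/\epsilon^2$ updates. The final number of clauses is
\begin{equation}\label{eq:m}
m=4^kN\omega+2^kkN\omega\le4^{k+1}NdB^l.
\end{equation}
Define
\[
f_{j,v}=\sum_{i=1}^d\chi_{i,v,\pi_{j,i}(v)},\qquad G_v=\sum_{j\le l}B^jf_{j,v}.
\]

\begin{claim}\label{clm:pin}
Every $1-\epsilon$ approximation $(x,y,z)$ to the final instance satisfies
\[
\sum_vy_vG_v(\sigma)\ge\sum_v|G_v(\sigma)|-2\epsilon m.
\]
\end{claim}
\begin{proof}
Changing a variable $x_{g,v}$ from $-\sigma_{g,v}$ to $\sigma_{g,v}$ repairs $\omega$ of Bob's clauses. It affects equations of total weight $\omega$, so the number of violated clauses does not increase. Hence $(\sigma,y,z)$ is also a $1-\epsilon$ approximation. It violates $\frac12\sum_v(\omega-y_vG_v(\sigma))$ clauses. Choosing each $y_v$ to be the sign of $G_v(\sigma)$ would violate $\frac12\sum_v(\omega-|G_v(\sigma)|)$ clauses, and the difference is at most $\epsilon m$.
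\end{proof}

\paragraph{Decoding a layer.} Let $\rho$ be all the random bits of the algorithm, and let $\Pi$ be its memory after Alice's insertions. Fix $l$. Bob's view is $\mathcal V=(\Pi,\rho,\pi_{>l})$, where $\pi_{>l}=(\pi_j)_{j>l}$. From this view he can run the continuation for every $\sigma$. Let $h_v(\sigma)\in\{\pm1\}$ be the value that the output gives to $y_v$, with $h_v(\sigma)=1$ if there is no output. Write $\langle f,h\rangle=\E_\sigma[f(\sigma)h(\sigma)]$ for uniform $\sigma$, and let $\gamma=\theta/12$.

\begin{claim}\label{clm:corr}
We have $\E\sum_v\langle f_{l,v},h_v\rangle\ge2\gamma N\sqrt d$, where the expectation is over Alice's input and $\rho$.
\end{claim}
\begin{proof}
Fix Alice's input. For each $\sigma$, the algorithm succeeds with probability at least $2/3$. When it fails, we still have $h_v(\sigma)G_v(\sigma)\ge-|G_v(\sigma)|$. Claim~\ref{clm:pin} therefore gives
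\begin{equation}\label{eq:corr}
\E_\rho\sum_v\langle G_v,h_v\rangle\ge\frac13\sum_v\E_\sigma|G_v|-2\epsilon m.
\end{equation}
Each $f=f_{j,v}$ has degree $k$ and satisfies $\E_\sigma f^2=d$. Bonami's lemma \cite[Section~9.1]{OD14} states that $\E f^4\le9^k(\E f^2)^2$ for polynomials of degree at most $k$ in independent uniform signs. H\"older's inequality gives $\E f^2\le(\E|f|)^{2/3}(\E f^4)^{1/3}$. Together they imply $\E_\sigma|f_{l,v}|\ge\theta\sqrt d$.

Write $G_v=B^l(f_{l,v}+e_v)$. Then $\E_\sigma|e_v|\le\sqrt d/(B-1)=\theta\sqrt d/16$. Dividing \eqref{eq:corr} by $B^l$ and using \eqref{eq:m}, we obtain
\begin{align*}
\E_\rho\sum_v\langle f_{l,v},h_v\rangle
&\ge\frac13\sum_v\E_\sigma|f_{l,v}|-\frac43\sum_v\E_\sigma|e_v|-8\cdot4^k\epsilon Nd\\
&\ge N\sqrt d\Bigl(\frac\theta3-\frac\theta{12}-\frac\theta{12}\Bigr)=2\gamma N\sqrt d.\qedhere
\end{align*}
\end{proof}

\begin{claim}\label{clm:guess}
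From $\mathcal V$ and fresh randomness, Bob can guess the $Nd$ values $\pi_{l,i}(v)$ so that the expected number of correct guesses is at least $\gamma^6Nd$.
\end{claim}
\begin{proof}
Bob forms the lists
\[
\mathcal L_{i,v}=\bigl\{b:\langle\chi_{i,v,b},h_v\rangle\ge\gamma/\sqrt d\bigr\}.
\]
He guesses a uniform element of each list, and guesses arbitrarily if the list is empty. By Bessel's inequality, $\sum_{i,b}\langle\chi_{i,v,b},h_v\rangle^2\le1$ for every $v$. Hence $\sum_{i,v}|\mathcal L_{i,v}|\le Nd/\gamma^2$.

Call $(i,v)$ a \emph{hit} if $\pi_{l,i}(v)\in\mathcal L_{i,v}$, and let $J_v$ be the number of hits for a given $v$. In the sum $\langle f_{l,v},h_v\rangle=\sum_i\langle\chi_{i,v,\pi_{l,i}(v)},h_v\rangle$, the hits contribute at most $\sqrt{J_v}$ by Cauchy--Schwarz. The other terms contribute at most $\gamma\sqrt d$. Claim~\ref{clm:corr} then gives $\E\sum_v\sqrt{J_v}\ge\gamma N\sqrt d$, and Jensen's inequality gives $\E\sum_vJ_v\ge\gamma^2Nd$. By Cauchy--Schwarz again, the expected number of correct guesses is at least
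\[
\E\sum_{\text{hits }(i,v)}\frac1{|\mathcal L_{i,v}|}\ge\frac{\bigl(\E\sum_vJ_v\bigr)^2}{\E\sum_{i,v}|\mathcal L_{i,v}|}\ge\gamma^6Nd.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
We write $\mathsf H$ for entropy and $\mathsf I$ for mutual information. Let $q_{i,v}$ be the probability that Bob guesses $\pi_{l,i}(v)$ correctly. Fano's inequality gives $\mathsf H(\pi_{l,i}(v)\mid\mathcal V)\le1+(1-q_{i,v})\log N$. By subadditivity and Claim~\ref{clm:guess},
\[
\mathsf H(\pi_l\mid\Pi,\rho,\pi_{>l})\le Nd\bigl(1+(1-\gamma^6)\log N\bigr).
\]
On the other hand, $\mathsf H(\pi_l\mid\rho,\pi_{>l})=d\log(N!)\ge Nd(\log N-2)$. Therefore
\[
\mathsf I(\pi_l;\Pi\mid\rho,\pi_{>l})\ge Nd(\gamma^6\log N-3).
\]
This holds for every $l$, and $\Pi$ does not depend on $l$. By the chain rule,
\[
\mathsf H(\Pi)\ge\sum_{l=0}^{L-1}\mathsf I(\pi_l;\Pi\mid\rho,\pi_{>l})\ge LNd(\gamma^6\log N-3)=\Omega(L\,\epsilon^{-2}n\log n).
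\]
The algorithm needs at least this many bits. Taking $L=1$ proves part 1, and taking $L=\lfloor\log_BN\rfloor=\Omega(\log n)$ proves part 2.
\end{proof}

\appendix

\section{Omitted Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:tail}]
We may assume $b>0$. Let $R=\max\{rb,\sqrt{rV}\}$ and $\lambda=r/R$, so that $\lambda b\le1$ and $\lambda^2V\le r$. The moment $\E Y^r$ is unchanged if the $Y_i$ are replaced by fully independent copies, so we bound it in that case.

Since $e^t\le1+t+t^2$ for $|t|\le1$, we have $\E e^{\pm\lambda Y}\le e^{\lambda^2V}\le e^r$. Since $t^r\le(r/e)^re^t$ for $t\ge0$,
\[
\E Y^r\le\Bigl(\frac r{e\lambda}\Bigr)^r\E\bigl[e^{\lambda Y}+e^{-\lambda Y}\bigr]\le2R^r.
\]
By Markov's inequality, $|Y|>3R$ has probability at most $2\cdot3^{-r}$.
\end{proof}

\end{document}
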